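# A Short Proof of an Existence Theorem for Infinite Horizon Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Lykina's existence theorem for infinite horizon optimal control problems in weighted Sobolev and weighted Lebesgue spaces. The dynamics are affine and the integrand is convex in the control, the control set is compact and convex, the state obeys a pointwise bound, and an admissible pair is assumed to exist. The proof uses no weak topology. It rests on the Arzelà–Ascoli theorem, the completeness of $L_2$ and dominated convergence, and a single inequality yields both the state equation and optimality. Lipschitz continuity and differentiability are not needed: it suffices that the data be measurable in time, continuous in state and control, and suitably dominated on the constraint set.

**Keywords** Infinite horizon · Optimal control · Existence theorem · Weighted Sobolev and Lebesgue spaces · Convex combinations

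## 1 Introduction

General existence theorems for control problems on an unbounded time interval are due to Baum [1] and Balder [2]. Dmitruk and Kuz'kina [3] weakened the condition at infinity for control-affine systems, and Besov [4] carried their condition over to Balder's setting. Lykina [5] posed the problem in weighted Sobolev and weighted Lebesgue spaces, with a pointwise bound on the state, and proved that it has an optimal solution [5, Theorem 4.1]. The purpose of the present paper is a simpler proof of that theorem.

The proof in [5] has two parts. Weak lower semicontinuity of the objective is obtained from a gradient inequality, Fatou's lemma, Nemytskij operators and Egorov's theorem. Weak compactness of the admissible set is then obtained from four lemmas, which use the Rellich–Kondrachov theorem, weak* compactness and test functions. The proofs in [2, 4] are shorter, but they invoke a lower closure theorem which carries the main difficulty. The textbook method [6–8] extracts a weak limit of the controls or velocities, uses Mazur's theorem or the weak closedness of closed convex sets, and in the case of velocities ends with a measurable selection. The elementary semicontinuity proof in [9] uses the theorems of Egorov and Luzin, and still needs weak compactness to produce a minimizer.

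Our starting point is that the controls of a minimizing sequence need not converge in any sense. Once the states $x_k$ converge pointwise to some $x$, it is enough to find one control $u$ such that

$$\int_0^\infty F(t,x,u)\,dt\le\limsup_{k\to\infty}\int_0^\infty F(t,x_k,u_k)\,dt$$

for all dominated Carathéodory integrands $F$ that are convex in the control. The parallelogram law provides such a $u$ in a few lines. An upper limit suffices because the inequality is applied only to quantities that already converge: the values $x_k(T)$, which gives the state equation, and the costs, which gives optimality.

The ingredients are classical, and our contribution is the reduction of the whole theorem to them. The closest earlier method is that of Balder [10] and Balder and Hess [11], who replace weak convergence by almost everywhere convergence of averages, relying on the theorem of Komlós [12]. We need only the much easier Hilbert space lemma on convex combinations, whose proof we reproduce from Beiglböck, Schachermayer and Veliyev [13, Sect. 2.1]. Comparing an integrand at $(x_k,u_k)$ and at $(x,u_k)$ is a familiar device in the closure theorems of Berkovitz and Cesari, see [6, 7].

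Section 2 states the problem and checks that our assumptions follow from those of [5]. Section 3 proves the inequality above, and Sect. 4 deduces the existence theorem. Section 5 treats a resource allocation model, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Definitions and Notations

We write $\mathbb R^+=[0,\infty[$, and $|\cdot|$ is the Euclidean norm. All integrals are Lebesgue integrals. A *weight function* is a continuous positive function on $\mathbb R^+$, and a *density function* is an integrable weight function.

Let $\nu$ be a density function and $1\le p<\infty$. The space $L_p^n(\mathbb R^+,\nu)$ consists of the measurable functions $x:\mathbb R^+\to\mathbb R^n$ with $\int_0^\infty|x|^p\nu\,dt<\infty$. It contains all bounded measurable functions. Its elements are locally integrable, because $\nu$ has a positive minimum on each compact interval. The space $W_p^{1,n}(\mathbb R^+,\nu)$ consists of the functions $x$ with $x,\dot x\in L_p^n(\mathbb R^+,\nu)$, normed by the sum of the two norms. As usual, each such $x$ is identified with its locally absolutely continuous representative.

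Besides dominated convergence and the basic properties of measurable and absolutely continuous functions, we use two standard facts.

- **Arzelà–Ascoli.** A sequence of functions $\mathbb R^+\to\mathbb R^n$ which is uniformly bounded and equicontinuous on each compact interval has a subsequence converging at every point to a continuous function.
- **Riesz–Fischer.** A Cauchy sequence in $L_2^m(\mathbb R^+,\nu)$ has a subsequence converging almost everywhere (a.e.).

### 2.2 Infinite Horizon Optimal Control Problem

Fix $1\le p<\infty$, a density function $\nu$, a weight function $\widetilde\nu$, a nonnegative function $\beta\in L_p(\mathbb R^+,\nu)$, a point $x_0\in\mathbb R^n$ and a nonempty compact convex set $U\subset\mathbb R^m$. Problem $(P_\infty)$ is to minimize

$$J_\infty(x,u)=\int_0^\infty r\big(t,x(t),u(t)\big)\widetilde\nu(t)\,dt\tag{1}$$

subject to

$$(x,u)\in W_p^{1,n}(\mathbb R^+,\nu)\times L_p^m(\mathbb R^+,\nu),\tag{2}$$

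$$\dot x(t)=f\big(t,x(t),u(t)\big)\ \text{ a.e.},\qquad x(0)=x_0,\tag{3}$$

$$|x(t)|\le\beta(t),\qquad u(t)\in U\quad\text{a.e.}\tag{4}$$

A pair is *admissible* if it satisfies (2)–(4) and the integral (1) exists and is finite. An *optimal solution* minimizes $J_\infty$ among the admissible pairs. The proofs are unchanged if the bound on $x$ is required for every $t$.

By a *control* we mean a measurable function $\mathbb R^+\to U$. Every control lies in $L_p^m(\mathbb R^+,\nu)$, and every $u$ in (4) becomes a control after a change on a null set.

**Definition 2.1** The class $\mathcal F$ consists of the functions $F:\mathbb R^+\times\mathbb R^n\times U\to\mathbb R$ which are measurable in $t$ and satisfy, for some $h\in L_1(\mathbb R^+)$ and almost every $t$:

(a) $F(t,\xi,v)$ is continuous in $(\xi,v)$;

(b) $F(t,\xi,v)$ is convex in $v$;

(c) $|F(t,\xi,v)|\le h(t)$ whenever $|\xi|\le\beta(t)$ and $v\in U$.

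For $F\in\mathcal F$, a measurable $x$ with $|x|\le\beta$ a.e., and a control $u$, we put

$$I_F(x,u)=\int_0^\infty F\big(t,x(t),u(t)\big)\,dt .$$

The integrand is measurable by (a) and dominated by $h$ by (c).

**Assumption 2.1** *The function $r\widetilde\nu$ belongs to $\mathcal F$.*

**Assumption 2.2** *We have $f(t,\xi,v)=A(t,\xi)+B(t,\xi)v$, where $A$ and $B$ are measurable in $t$ and continuous in $\xi$. There is $g\in L_p(\mathbb R^+,\nu)$ such that, for almost every $t$, $|f(t,\xi,v)|\le g(t)$ whenever $|\xi|\le\beta(t)$ and $v\in U$.*

For comparison, [5, Theorem 4.1] assumes that an admissible pair exists, that $1<p<\infty$, and the following, where $1/p+1/q=1$.

**(L1)** $r$ is continuous in $t$, continuously differentiable in $\xi$ and in $v$ separately, and convex in $v\in\mathbb R^m$.

**(L2)** $|r|\,\widetilde\nu\le A_1(t)+B_1\big(\sum_i|\xi_i|^p+\sum_l|v_l|^p\big)\nu$, with $A_1\in L_1(\mathbb R^+)$ and $B_1>0$.

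**(L3)** $|\nabla_v r|\,\widetilde\nu/\nu\le A_2(t)\nu^{-1/q}+B_2\big(\sum_i|\xi_i|^{p/q}+\sum_l|v_l|^{p/q}\big)$, with $A_2\in L_q(\mathbb R^+)$ and $B_2>0$.

**(L4)** $f=A+Bv$, where $A$ and $B$ are continuous in $t$ and uniformly Lipschitz in $\xi$, and $|f|\le C_1+C_2|\xi|+C_3|\xi||v|+C_4|v|$ with nonnegative constants.

The continuity of $A$ and $B$ in $t$ is stated in [5, Lemma 4.3]. A further growth condition on the entries of $B$ is imposed in [5], which we do not need.

**Lemma 2.1** *Conditions (L1)–(L3) imply Assumption 2.1, and (L4) implies Assumption 2.2.*

*Proof* With $K=\max_{v\in U}|v|$, take

$$h=A_1+B_1(n\beta^p+mK^p)\nu,\qquad g=C_1+C_4K+(C_2+C_3K)\beta .$$

Only the joint continuity of $r$ in $(\xi,v)$ remains to be checked. Fix $R>0$ and $t$ with $A_2(t)<\infty$. By (L3), $|\nabla_v r(t,\cdot,\cdot)|$ is bounded by some $L$ on $\{|\xi|\le R\}\times U$. On this convex set,

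$$|r(t,\xi',v')-r(t,\xi,v)|\le L|v'-v|+|r(t,\xi',v)-r(t,\xi,v)|,$$

and the right-hand side tends to zero as $(\xi',v')\to(\xi,v)$. □

*Remark 2.1* The proof uses the growth conditions only for $v\in U$, so the variant in [5, Remark 4.1(b)] is covered too. Condition (L3) can even be omitted, since a real function on $\mathbb R^n\times\mathbb R^m$ that is continuous in the first variable and convex in the second is jointly continuous [14, Theorem 10.7].

## 3 Lower Semicontinuity Result

The following lemma is the Hilbert space lemma of [13, Sect. 2.1], applied to controls.

**Lemma 3.1** *Let $u_1,u_2,\dots$ be controls, and let $H_j$ be the set of finite convex combinations of $u_j,u_{j+1},\dots$. Then there are $w_j\in H_j$ and a control $u$ such that $w_j\to u$ a.e.*

*Proof* Let $\|\cdot\|$ be the norm of $L_2^m(\mathbb R^+,\nu)$. The numbers $d_j=\inf_{w\in H_j}\|w\|^2$ are nondecreasing and bounded, so they have a finite limit $d$. Choose $w_j\in H_j$ with $\|w_j\|^2\le d+1/j$. For $i\ge j$ the midpoint of $w_i$ and $w_j$ lies in $H_j$, so the parallelogram law gives

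$$\|w_i-w_j\|^2=2\|w_i\|^2+2\|w_j\|^2-4\Big\|\frac{w_i+w_j}2\Big\|^2\le4\Big(d-d_j+\frac1j\Big).$$

Thus $(w_j)$ is a Cauchy sequence, and a subsequence converges a.e. Since the sets $H_j$ decrease, the $j$th term of this subsequence still lies in $H_j$. Since $U$ is convex and closed, the limit agrees a.e. with a control. □

**Theorem 3.1** *Let $x_k$ be measurable functions with $|x_k|\le\beta$ and $x_k\to x$ a.e. Let $u_k$ be controls, and let $u$ be given by Lemma 3.1. Then*

$$I_F(x,u)\le\limsup_{k\to\infty}I_F(x_k,u_k)\qquad\text{for every }F\in\mathcal F.\tag{5}$$

*Proof* We have $|x|\le\beta$ a.e., so every integrand in the following chain is dominated by $h$:

$$I_F(x,u)=\lim_{j\to\infty}I_F(x,w_j)\le\limsup_{k\to\infty}I_F(x,u_k)=\limsup_{k\to\infty}I_F(x_k,u_k).$$

The first equality is dominated convergence.

The inequality holds because convexity in $v$ and $w_j\in H_j$ give $I_F(x,w_j)\le\sup_{k\ge j}I_F(x,u_k)$.

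For the last equality, note that for almost every $t$ the function $F(t,\cdot,\cdot)$ is uniformly continuous on the compact set $\{|\xi|\le\beta(t)\}\times U$. Hence $F(t,x_k(t),u_k(t))-F(t,x(t),u_k(t))\to0$ a.e., and dominated convergence gives $I_F(x_k,u_k)-I_F(x,u_k)\to0$. □

The semicontinuity theorem of [5] also follows. We record it, although the existence proof does not use it.

**Corollary 3.1** *Let Assumption 2.1 hold. Suppose that $x_k\rightharpoonup x$ in $W_p^{1,n}(\mathbb R^+,\nu)$ with $|x_k|\le\beta$ a.e., and that the controls $u_k$ converge weakly to $\bar u$ in $L_p^m(\mathbb R^+,\nu)$. Then $J_\infty(x,\bar u)\le\liminf_k J_\infty(x_k,u_k)$.*

*Proof* Pass to a subsequence along which the lower limit is a limit. Point evaluations are continuous on $W_p^{1,n}(\mathbb R^+,\nu)$, since $|y(t)|\le\int_t^{t+1}(|y|+|\dot y|)\,ds$. Hence $x_k\to x$ pointwise. The functions $w_j$ of Lemma 3.1 converge weakly to $\bar u$, because $w_j\in H_j$. They also converge to $u$ in $L_p^m(\mathbb R^+,\nu)$, by dominated convergence. So $u=\bar u$ a.e., and (5) applies with $F=r\widetilde\nu$. □

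In [5, Theorem 3.1] the compact set $U$ need not be convex. Since (L1)–(L3) hold there for all $v\in\mathbb R^m$, that case follows by replacing $U$ with its convex hull.

## 4 An Existence Theorem

**Theorem 4.1** *Let $1\le p<\infty$, let $U$ be compact and convex, and let Assumptions 2.1 and 2.2 hold. If $(P_\infty)$ has an admissible pair, then it has an optimal solution. In particular, by Lemma 2.1, this is true under the hypotheses of [5, Theorem 4.1].*

*Proof* By Assumption 2.1, the infimum $J^*$ of $J_\infty$ over the admissible pairs is finite. Choose admissible pairs $(x_k,u_k)$ with $J_\infty(x_k,u_k)\to J^*$.

**Step 1. The candidate.** The function $g$ is locally integrable, and

$$x_k(0)=x_0,\qquad|x_k(t)-x_k(s)|\le\int_s^tg(\tau)\,d\tau\quad(0\le s\le t).$$

By the Arzelà–Ascoli theorem we may assume that $x_k\to x$ at every point. Then $x$ satisfies the bound in (4). Let $u$ be the control of Theorem 3.1.

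**Step 2. Admissibility.** For $T\ge0$ and $a\in\mathbb R^n$, the function

$$F(t,\xi,v)=\mathbf 1_{[0,T]}(t)\;a\cdot f(t,\xi,v)$$

belongs to $\mathcal F$, since it is affine in $v$ and has the majorant $|a|\,g\,\mathbf 1_{[0,T]}$. By (3) we have $I_F(x_k,u_k)=a\cdot(x_k(T)-x_0)$. Therefore (5) reads

$$a\cdot\int_0^Tf\big(t,x(t),u(t)\big)\,dt\le a\cdot\big(x(T)-x_0\big).$$

As $a$ is arbitrary,

$$x(T)=x_0+\int_0^Tf\big(t,x(t),u(t)\big)\,dt\qquad\text{for all }T\ge0.$$

So $x$ is locally absolutely continuous and (3) holds. The bounds $|x|\le\beta$ and $|\dot x|\le g$ give (2), and $J_\infty(x,u)$ is finite by Assumption 2.1. Thus $(x,u)$ is admissible.

**Step 3. Optimality.** Inequality (5) with $F=r\widetilde\nu$ gives $J_\infty(x,u)\le J^*$. □

*Remark 4.1* Even in its shortest form, the direct method needs four things after the Arzelà–Ascoli step: weak compactness of the controls, weak closedness of the control constraint, a weak lower semicontinuity theorem, and a passage to the limit in the state equation. Here Lemma 3.1 replaces the first two, and the chain in Theorem 3.1 does the work of the last two. No dual space, separation theorem or measurable selection enters, and the objective is never truncated to a finite horizon.

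## 5 Application to a Resource Allocation Model

We consider the model of [15] in the form used in [5, Sect. 5], with a non-strict state constraint as in (4). Minimize

$$\int_0^\infty e^{-\rho t}x(t)\big(u(t)-1\big)\,dt$$

over $(x,u)\in W_2^{1}(\mathbb R^+,e^{-\alpha^*t})\times L_2(\mathbb R^+,e^{-\alpha^*t})$ subject to

$$\dot x=xu,\qquad x(0)=x_0,\qquad|x(t)|\le Ce^{\alpha t},\qquad0\le u(t)\le1 .$$

Here $0<x_0\le C$, $0<\alpha<1$, $\rho>0$ and $\alpha^*>2\alpha$. In [5], existence is verified for $2\alpha<\alpha^*<\rho<1$. In fact, an optimal solution exists if and only if $\alpha<\rho$.

- If $\alpha<\rho$, Assumptions 2.1 and 2.2 hold with $h(t)=Ce^{(\alpha-\rho)t}$ and $g(t)=\beta(t)=Ce^{\alpha t}$. The constant pair $(x_0,0)$ is admissible, so Theorem 4.1 applies.
- If $\rho\le\alpha$, take $u=\alpha\mathbf 1_{[0,T]}$ and $x(t)=x_0e^{\alpha\min\{t,T\}}$. This pair is admissible and its cost is at most $-(1-\alpha)x_0T$. Hence the infimum is $-\infty$.

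## 6 Conclusions

We have proved the existence theorem of [5] in full from one compactness argument for the states, one application of the parallelogram law to the controls, and dominated convergence. The same proof covers $p=1$, and it dispenses with the differentiability of the integrand, the bound on its gradient, the Lipschitz condition on the dynamics and the separate growth condition on $B$. It still relies on convexity, on the compactness of $U$ and on integrable majorants. Unbounded controls and improper integral objectives, which are treated in [2, 4], lie outside its scope.

## References

1. Baum, R.F.: Existence theorems for Lagrange control problems with unbounded time domain. J. Optim. Theory Appl. **19**, 89–116 (1976)
2. Balder, E.J.: An existence result for optimal economic growth problems. J. Math. Anal. Appl. **95**, 195–213 (1983)
3. Dmitruk, A.V., Kuz'kina, N.V.: Existence theorem in the optimal control problem on an infinite time interval. Math. Notes **78**, 466–480 (2005)
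4. Besov, K.O.: On Balder's existence theorem for infinite-horizon optimal control problems. Mat. Zametki **103**(2), 163–171 (2018). arXiv:1705.00888
5. Lykina, V.: An existence theorem for a class of infinite horizon optimal control problems. J. Optim. Theory Appl. **169**, 50–73 (2016)
6. Berkovitz, L.D.: Optimal Control Theory. Springer, New York (1974)
7. Cesari, L.: Optimization—Theory and Applications. Springer, New York (1983)
8. Trélat, E.: Control in Finite and Infinite Dimension. arXiv:2312.15925
9. Roskovec, T.G., Soudský, F.: An elementary proof of Marcellini Sbordone semicontinuity theorem. Kybernetika **59**(5), 723–736 (2023)
10. Balder, E.J.: New sequential compactness results for spaces of scalarly integrable functions. J. Math. Anal. Appl. **151**, 1–16 (1990)
11. Balder, E.J., Hess, C.: Two generalizations of Komlós' theorem with lower closure-type applications. J. Convex Anal. **3**(1), 25–44 (1996)
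12. Komlós, J.: A generalization of a problem of Steinhaus. Acta Math. Acad. Sci. Hungar. **18**, 217–229 (1967)
13. Beiglböck, M., Schachermayer, W., Veliyev, B.: A short proof of the Doob–Meyer theorem. Stochastic Process. Appl. **122**, 1204–1209 (2012). arXiv:1012.5292
14. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
15. Lykina, V., Pickenhain, S., Wagner, M.: On a resource allocation model with infinite horizon. Appl. Math. Comput. **204**, 595–601 (2008)
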